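# Computing Planar Minimum Cost Flows in Almost Diameter Many Message-Passing Steps: A Boundary Sketch Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network that computes minimum cost flows needs $\Omega(D)$ message-passing steps on a graph of diameter $D$. Whether roughly this many steps suffice with short messages has been open even for planar graphs, the usual model of road maps. The best known bound on $n$ vertices was $D\,n^{1/2+o(1)}$ steps, for linear costs.

This paper reduces the bound to $D\,n^{o(1)}$. The algorithm is deterministic, sends $O(\log n)$-bit messages, and handles directed arcs, capacities and separable convex costs with polynomially bounded integer data. It returns an optimal flow and vertex prices whose duality gap is exactly zero. The number of steps is optimal, up to the factor $n^{o(1)}$, on every connected planar graph.

The proof rests on a compression theorem. For a directed planar graph with $k$ terminals on one face, the cost of every terminal demand is determined, up to polylogarithmic slack, by a table of size nearly linear in $k$. Such tables can be glued and compressed again. They yield crude primal and dual solutions, which an outer loop uses to drive the duality gap to zero.

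## Contents

1. Introduction
2. Related Work
3. Notation and Problem Statement
4. Sketching the Boundary of a Planar Graph
5. Message-Passing Design
6. Future Work
7. Conclusion
8. Proofs

## 1 Introduction

This paper determines, up to a subpolynomial factor, how many message-passing steps the minimum cost flow (MCF) problem requires on planar graphs.

Kannan [13] trains graph neural networks to solve convex MCF problems on road graphs. The model outputs a flow and vertex prices, and its training objective, DualityLoss, is the duality gap between them. Section 5.1 of that thesis argues that the model needs about as many steps as the diameter. The trained models remain suboptimal, and it is left open whether any model of this depth could do much better.

With unlimited messages the question is trivial, since every vertex can learn the whole instance. With short messages, general graphs of logarithmic diameter require $\tilde\Omega(\sqrt n)$ steps even for shortest paths [2]. This paper shows that on planar graphs, $D\,n^{o(1)}$ steps make the duality gap zero for every feasible demand pattern. On a square grid of one-way streets, the bound falls from $n^{1+o(1)}$ to $n^{1/2+o(1)}$.

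There are two obstacles. The first is that a region with $k$ boundary vertices responds to its surroundings through a convex function of $k$ variables. A separator can have $k\approx D$ vertices, so there is time to transmit only about $k$ numbers. The *boundary sketch* introduced here has nearly this size.

The second obstacle is that the sketch is crude, and it ignores demands inside the region. This is addressed by moving demands outwards through a hierarchy of regions. Each attempt to move them either succeeds cheaply or produces prices that raise the dual objective. In both cases, the duality gap shrinks.

Section 2 reviews earlier work, and section 3 states the main theorem. Section 4 defines the sketch, and section 5 builds the algorithm from it. Sections 6 and 7 discuss open questions and conclude. The proofs are collected in section 8.

## 2 Related Work

### 2.1 Graph Neural Networks and Distributed Algorithms

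Loukas [18] relates message-passing networks with vertex identifiers to distributed algorithms, and derives depth lower bounds from the CONGEST model [21]. That model limits each message to $O(\log n)$ bits. This paper uses the same model to prove an upper bound.

### 2.2 Distributed Minimum Cost Flows

The closest earlier result is due to de Vos [3]. It solves linear MCF on planar graphs in $D\,n^{1/2+o(1)}$ rounds with a randomized interior point method. The factor $\sqrt n$ is the iteration count of that method. Sequentially, planar MCF is solvable in nearly linear time [4].

Better distributed bounds are known for special cases. Planar shortest paths [17] and planar maximum $s$–$t$ flow [1] take $\tilde O(D^2)$ rounds. Given a recent distance-labeling primitive, Senge [22] improves these to $\tilde O(D)$ and to randomized $D\,n^{o(1)}$, respectively. Unweighted bipartite matching takes a number of rounds polynomial in the treewidth, $D$ and $\log n$ [11]. Each of these problems involves lengths or capacities, while MCF involves both at once.

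### 2.3 Compressing Planar Graphs

Compressing boundary distances to save communication is the method of Li and Parter [17]. Le, Tierno and Yang [16] apply planar realizations of directed boundary distances to distributed shortest paths. Karczmarz and Włodarczyk [14] show that planar emulators can require quadratic size even for reachability. They instead maintain a weaker property that permits repeated compression. The sketch in this paper is likewise not a planar graph.

Several tools used here are classical:

- Face potentials for flows are due to Hassin [10], and their lattice structure to Khuller, Naor and Klein [15].
- Miller and Naor [20] treat planar flows with many sources and sinks by face potentials and recursion.
- The recursive halving of a boundary follows Fakcharoenphol and Rao [5].
- Building a function as a minimum of upper barriers goes back to McShane [19].
- The decomposition in section 5.1 resembles Jacobson's treatment of balanced parentheses [12].

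The new ingredient is a nearly linear summary of directed capacities and costs together.

### 2.4 From Approximate to Exact Flows

Successive approximation for MCF goes back at least to cost scaling [8]. Haeupler, Jiang and Saranurak [9] reduce exact linear MCF to a primal-dual oracle with large congestion and nearly optimal cost. They bound the residual problem by the duality gap, route the demand in fractions, and replace negative residual lengths by zero. Section 5.3 shares these three ideas. It applies them to convex costs and to an oracle that accepts demands at only one level of a hierarchy.

## 3 Notation and Problem Statement

### 3.1 Mathematical Notation

Logarithms have base two, $[k]=\{1,\dots,k\}$ and $(z)_+=\max(z,0)$. The symbols $\wedge$ and $\vee$ denote the entrywise minimum and maximum. The conjugate of $f$ is $f^*(\beta)=\sup_\delta\,(\langle\beta,\delta\rangle-f(\delta))$. For arc functions $g_e$, write $g(y)=\sum_e g_e(y_e)$.

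A convex function is *centered* if it is nonnegative and vanishes at zero. Its conjugate is then centered too, and $f(\theta\delta)\le\theta f(\delta)$ for $0<\theta\le1$. For $a\ge1$, define

$$f\preceq_a f'\quad\Longleftrightarrow\quad f(\delta/a)\le f'(\delta)\ \text{ for all }\delta.$$

### 3.2 Graph Notation

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and no loops or parallel arcs. Opposite arcs are allowed.

**Assumption 1.** The underlying undirected graph is connected and planar.

Its diameter is $D$, which is at most the directed diameter. For a flow $x$, the number $(Bx)_v$ is the inflow at $v$ minus the outflow. Hence $(B^\top\alpha)_{(u,v)}=\alpha_v-\alpha_u$.

### 3.3 The Minimum Cost Flow Problem

**Assumption 2.** The following hold for an integer $U\ge2$.

- The demands $d_v$ are integers in $[-U,U]$ with sum zero.
- Each arc has an integer capacity $u_e\in[0,U]$.
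- Each cost $c_e$ is convex, vanishes at $0$, and is $+\infty$ outside $[0,u_e]$. Between consecutive integers of $[0,u_e]$ it is linear, with an integer slope in $[-U,U]$.

The problem is to minimize $C(x)=\sum_e c_e(x_e)$ subject to $Bx=d$. The dual function of the prices $\alpha\in\mathbb R^V$ is

$$H(\alpha)=\min_z\big(C(z)+\langle\alpha,d-Bz\rangle\big)=\langle\alpha,d\rangle-c^*(B^\top\alpha).\tag{1}$$

When $Bx=d$, the duality gap $C(x)-H(\alpha)$ is nonnegative. A gap of zero certifies that both $x$ and $\alpha$ are optimal.

### 3.4 Message Passing

Each vertex has a distinct $O(\log n)$-bit identifier. It knows $n$, $U$, its demand and the data of its incident arcs. In one *step*, it sends $O(\log n)$ bits to each neighbor in the underlying graph and updates its state. At the end it outputs its price and its incident flows.

Two published facts are used.

- A planar embedding can be computed deterministically in $O(D\log n)$ steps [6].
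- In a connected graph of diameter $O(D)$, any $q$ messages can be broadcast, and any $q$ sums or minima of $O(\log n)$-bit numbers computed, in $O(D+q)$ steps [21].

### 3.5 Main Result

**Theorem 1.** Under assumptions 1 and 2, for every integer $1\le L\le\log n$, there is a deterministic algorithm that runs for

$$D\cdot n^{2/L}\cdot(\log nU)^{O(L^2)}$$

steps. It either correctly reports infeasibility, or outputs an integer feasible flow $x$ and integer prices $\alpha$ with $C(x)=H(\alpha)$. Its local computation per step, counting cost evaluations, is polynomial in $n$ and $\log U$.

*Proof.* See section 8.5. □

If $\log U\le\log^{O(1)}n$, the choice $L\approx(\log n/\log\log n)^{1/3}$ gives

$$D\cdot 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}=D\,n^{o(1)}$$

steps. The same bound follows for minimum weight perfect matching in planar bipartite graphs. By binary search on the flow value, it also follows for minimum cost maximum $s$–$t$ flow.

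**Remark 1.** Every graph requires $\lfloor D/2\rfloor$ steps. Take an undirected shortest path of length $D$. Give its arcs capacity 2 and all other arcs capacity 0, and use the demands induced by one unit on each path arc. Changing the two end demands by $+1$ and $-1$ changes the unique feasible flow on every path arc. The middle vertex cannot detect this in fewer steps.

The uncapacitated problem of [13] follows by discretization.

**Corollary 1.** Let $G$ be planar and strongly connected. Give every arc the same nonnegative, convex, differentiable cost $c$ on $[0,\infty)$, with $c(0)=0$. Suppose that the demands sum to zero, are multiples of $\sigma\in(0,1]$, and have total supply $Z$. Put $Y=Z+2+c'(Z+1)$. Then a feasible flow and prices with duality gap at most $\sigma|E|Y$ can be computed within the step bound of theorem 1 for $U=\lceil Y/\sigma\rceil$.

*Proof.* See section 8.5. □

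When the costs can be evaluated in polynomial time, each state update is a polynomial-size Boolean circuit, and therefore a polynomial-size ReLU network. The theorem thus gives a message-passing neural network with short messages and polynomial-size states. It makes no claim about the particular attention layers of [13], or about finding the weights by training.

## 4 Sketching the Boundary of a Planar Graph

### 4.1 Motivating the Sketch

A planar flow is a difference of heights assigned to faces. If arcs have capacities but no costs, boundary heights extend to the interior exactly when they satisfy a difference constraint for each pair of boundary faces.

The sketch applies such pairwise tests in the presence of costs. For each unit price $h$, it records how large a height difference can be created between two boundary faces at that price. Theorem 2 shows that these tests lose only a polylogarithmic factor. Restricting to heights with a single peak makes the table monotone, and therefore small.

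### 4.2 Defining the Sketch

Fix a power of two $\Lambda=2^\lambda\ge16$. Flows in this section may have either sign. The direction of an arc is expressed by the asymmetry of its cost.

**Definition 1.** An arc cost $g_e$ is *regular* if it is convex and piecewise linear, and the following hold.

1. Its domain is a closed interval containing $[-1,1]$ and contained in $[-\Lambda,\Lambda]$.
2. On this domain, $|y|/\Lambda\le g_e(y)\le\Lambda|y|$.
3. It is linear on $[-1/\Lambda,0]$ and on $[0,1/\Lambda]$.

**Definition 2.** A *disc graph* is a weakly connected directed multigraph, drawn without crossings in a disc, with terminals $1,\dots,k$ in order on the boundary. It has at most $\Lambda$ vertices and at most $\Lambda$ arcs. For regular costs $g$, its *boundary cost* is

$$f(\delta)=\min\{g(y): By=\delta\text{ at the terminals, and }By=0\text{ elsewhere}\}.$$

The spaces around the terminals are *slots* $0,\dots,k$, with slot $i$ following terminal $i$. A *height vector* $\psi$ assigns a real number to each slot, with $\psi_0=\psi_k$. It induces the demand $(\partial\psi)_i=\psi_{i-1}-\psi_i$. For example, if $i<i'$, the indicator of slots $i,\dots,i'-1$ induces a unit demand from $i$ to $i'$.

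Halve $[k]$ recursively. Each interval $[i_0,i_1]$ that is split, say into $[i_0,\mu]$ and $[\mu+1,i_1]$, is a *block*. Its slots are $i_0-1,\dots,i_1$. Blocks occur at no more than $\lambda$ depths.

A *profile* of the block is a height vector that vanishes outside slots $i_0,\dots,i_1-1$, is nondecreasing up to slot $\mu$, and is nonincreasing afterwards. Profiles of a block are closed under sums, nonnegative scaling, $\wedge$ and $\vee$.

Let $\mathcal S$ be the set of the $3\lambda+1$ powers of two in $[1/\Lambda,\Lambda^2]$. A *channel* $\chi$ consists of a block, a sign $s_\chi=\pm1$ and a price $h_\chi\in\mathcal S$.

**Definition 3.** Let $\hat f:\mathbb R^k\to[0,\infty]$ be any function. For a channel $\chi$ and slots $p,q$ of its block, let $\rho_\chi(p,q)$ be the largest $F\in\mathcal S$ for which some profile $\psi$ satisfies

$$\psi_q-\psi_p\ge F\qquad\text{and}\qquad\hat f(s_\chi\partial\psi)\le h_\chi F.$$

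If there is no such $F$, set $\rho_\chi(p,q)=0$. The *sketch* of $\hat f$ is

$$\tilde f(\delta)=\min\Big\{\sum_\chi\frac{h_\chi}{2}\,\psi^\chi_{\mu}\ :\ \sum_\chi s_\chi\partial\psi^\chi=\delta\Big\}.\tag{2}$$

Here each $\psi^\chi$ is a profile of the block of $\chi$, with peak slot $\mu$, subject to

$$\psi^\chi_q-\psi^\chi_p\le2\rho_\chi(p,q)\quad\text{for all slots }p,q\text{ of the block}.\tag{3}$$

The sketch is the value of a linear program determined by the table $\rho$. It is centered and has a bounded domain.

### 4.3 Properties

**Theorem 2.** The table $\rho$ can be encoded in $O(k\lambda^4)$ bits. Let $f$ be the boundary cost of a disc graph, and put $\kappa=32\lambda(3\lambda+1)(5\lambda+1)$. Then

$$\hat f\le f\preceq_a\hat f\quad\Longrightarrow\quad\tilde f\le f\preceq_{\kappa a}\tilde f.$$

*Proof.* See section 8.1. □

The function $\hat f$ need not come from a planar graph. It only has to approximate one, which is what allows glued sketches to be sketched again.

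## 5 Message-Passing Design

### 5.1 Ports and Pieces

Compute a planar embedding and a breadth-first tree $T$ with root $v_0$. Draw a copy of each tree edge beside the original. Immediately on each side of the copy, add an *auxiliary arc* of capacity zero. Let $G^+$ be $G$ with the auxiliary arcs, and let $m=O(n)$ be its number of arcs. Assume $\Lambda\ge2m$.

A walk around the copy of $T$ passes both ends of every arc of $G^+$. Call these ends *ports*. Number them $1,\dots,2m$, beginning where the walk leaves $v_0$ along an auxiliary arc. Subtree sums compute this numbering in $O(D)$ steps, and they compute prefix sums over the ports in the same way. The numbering has three properties.

- **(P1)** No two arcs have ports $\{p,q\}$ and $\{p',q'\}$ with $p<p'<q<q'$.
- **(P2)** The ports from the first port of $v$ to its last are exactly those of $v$ and its descendants.
- **(P3)** Two consecutive ports belong to one vertex, or are the ends of an auxiliary arc.

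Property (P1) holds because the arcs are disjoint curves outside a thin disc around the copy of $T$. The other two hold by construction.

A *piece* is a set of ports containing both ends or neither end of each arc. It consists of one interval, or of two disjoint intervals joined by an arc. Put $r=\lceil(2m)^{1/L}\rceil$. The only piece of level $L$ is $[2m]$. The children of a piece of level $j\ge1$ are formed as follows.

1. Cut each of its intervals into at most $r$ segments of length at most $r^{j-1}$.
2. For each pair of distinct segments joined by arcs, take in each segment the shortest interval containing the ends of those arcs. These two intervals form a child.
3. Within each segment, every maximal interval of the remaining ports forms a child.

The *graph of a piece* has a node $(v,J)$ for each of its intervals $J$ and each vertex $v$ with a port in $J$. Each arc of the piece joins the nodes that hold its ports. The node $(v,J)$ is a *terminal* if $v=v_0$ or $v$ has a port outside $J$. Terminals are ordered by their first ports.

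**Lemma 1.** A piece of positive level has $O(r^2)$ children, and they partition it. Pieces of level 0 are single arcs. The graph of each piece is a disc graph with $O(D)$ terminals and diameter $O(D)$. The hierarchy can be built in $O(L(D+r^2))$ steps.

*Proof.* See section 8.2. □

Let $V_j$ be the set of vertices that appear as non-terminals at level $j$. Every vertex has at least two ports, so

$$\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_L=V\setminus\{v_0\}.$$

### 5.2 The Partial Solver

The partial solver routes a fixed fraction of the demands on $V_j\setminus V_{j-1}$. Vertices outside $V_j$ may absorb or supply any amount. Put $K=\kappa^{2L^2}$.

> **Algorithm 1** Partial-Solver$(g,j,b)$
>
> 1. For $i=0,\dots,j-1$, each piece of level $i$ computes a sketch and broadcasts its table in its parent. Level 0 uses the arc cost, and higher levels use the sketches of the children.
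> 2. Each piece of level $j$ solves a linear program over its children's sketches. This gives boundary demands and prices for the children.
> 3. For $i=j-1,\dots,0$, each piece of level $i$ scales these down and extends them to its children or to its arc.
> 4. Rescale the resulting flow and prices, and return them.

**Theorem 3.** Let $g$ be regular costs on $G^+$, and let $j\in[L]$. Let $b$ be supported on $V_j\setminus V_{j-1}$, with entries of $O(\lambda)$ bits. Suppose that some flow of finite cost has net inflow $b$ on $V_j$. In $Lr^2D\lambda^{O(1)}$ steps, algorithm 1 finds a flow $w$ and prices $\beta$ that vanish outside $V_j$, such that

$$Bw=b/K\ \text{ on }V_j\qquad\text{and}\qquad g(w)\le\langle\beta,b\rangle-g^*(B^\top\beta).\tag{4}$$

*Proof.* See section 8.3, which also specifies the linear programs. □

The right side of the inequality is the dual value of $\beta$. An expensive flow therefore comes with valuable prices.

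### 5.3 Closing the Duality Gap

The capacities are first replaced by penalties. Put $\Gamma_0=m(nU)^2$ and $R=\Gamma_0+U+1$. Let $\pi_e(y)$ be the point of $[0,u_e]$ nearest to $y$. For each arc of $G^+$ and $|y|\le R+2$, define

$$\bar c_e(y)=c_e(\pi_e(y))-\min c_e+nU\,|y-\pi_e(y)|+(2\Gamma_0+1)(|y|-R)_+.$$

Set $\bar c_e=+\infty$ elsewhere. These costs are convex, have minimum zero, and have integer slopes and breakpoints. Write $\bar C$ and $\bar H$ for their primal and dual objectives.

Put $N=6\Gamma_0$ and $\tau=7\lambda KL$. Choose $\lambda=\lceil c_0\log^3(nU)\rceil$ for a large constant $c_0$. Since $\log\tau=O(L^2\log\lambda)$ and $L\le\log n$, this ensures

$$\Lambda\ge100\,mN\tau.\tag{5}$$

The *regularization* of a centered arc cost $g^\circ_e$ is

$$g_e(w)=\max\{g^\circ_e(w),\ s_+w,\ -s_-w\},\qquad s_\pm=\max\{\Lambda g^\circ_e(\pm1/\Lambda),\ 1/\Lambda\}.$$

To *route along $T$* means to use one fixed auxiliary arc for each tree edge. The algorithm starts with $\alpha=0$ and with the flow $x$ that routes $d$ along $T$. It repeats the following phase while the gap $\Gamma=\bar C(x)-\bar H(\alpha)$ is at least 1.

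> **Algorithm 2** Phase$(x,\alpha)$
>
> 1. Put $t=B^\top\alpha$ and $\gamma_e(z)=\bar c_e(z)+\bar c_e^*(t_e)-t_ez$. Let $y_e$ be an integer minimizer of $\gamma_e$.
> 2. For $j=1,\dots,L$, repeat $7\lambda K$ times:
>    - Put $g^\circ_e(w)=(\gamma_e(y_e+w)-\gamma_e(y_e))_+$, with regularization $g_e$.
>    - Let $b$ equal $d-By$ on $V_j\setminus V_{j-1}$, and zero elsewhere.
>    - Compute $(w,\beta)=$ Partial-Solver$(g,j,b)$. Round both towards zero to multiples of $\Lambda^{-7}$, giving $(\bar w,\bar\beta)$.
>    - If $\bar H(\alpha+\bar\beta)\ge\bar H(\alpha)+\Gamma/(4\tau)$, **return** $(x,\alpha+\bar\beta)$.
>    - Otherwise, set $y\leftarrow y+\bar w$.
> 3. Add to $y$ the flow that routes $d-By$ along $T$, and **return** $(y,\alpha)$.

**Theorem 4.** Every call in algorithm 2 meets the conditions of theorem 3. Each phase preserves $Bx=d$ and multiplies the gap by at most $1-1/(4\tau)$.

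*Proof.* See section 8.4. □

Once the gap is below 1, a rounding step makes it zero.

## 6 Future Work

### 6.1 Removing the Subpolynomial Factor

The factor $n^{o(1)}$ arises because the losses of the sketches multiply across levels. It is large, so the result is asymptotic and does not give a practical solver. Whether $D\log^{O(1)}(nU)$ steps suffice remains open.

### 6.2 Beyond Planar Graphs

Real road graphs contain overpasses. Other global problems already have fast distributed algorithms on all minor-free graphs [7]. Extending theorem 1 to these graphs would require a substitute for face heights.

## 7 Conclusion

On planar graphs, the diameter determines the message-passing depth of convex minimum cost flow up to a subpolynomial factor. Boundary sketches let a region describe its costs with nearly one number per boundary vertex. The duality gap, which [13] uses as a training signal, then turns these approximate descriptions into an exact, certified solution.

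## 8 Proofs

### 8.1 The Sketch

Fix a disc graph with boundary cost $f$. This function is centered. Planarity enters only through the following classical property [10, 15].

**Lemma 2.** Height vectors $\psi,\psi'$ satisfy

$$f(\partial(\psi\wedge\psi'))+f(\partial(\psi\vee\psi'))\le f(\partial\psi)+f(\partial\psi').$$

*Proof.* Join the terminals to a new vertex outside the disc. The angles at this vertex are the slots, with slots $0$ and $k$ identified. A flow with demand $\delta$ becomes a circulation by sending $\delta_i$ from terminal $i$ to the new vertex.

The circulations of a connected plane graph are exactly the differences of face heights. With a suitable orientation of the plane, $f(\partial\psi)$ is therefore the minimum of

$$\sum_e g_e\big(\Psi(\text{left of }e)-\Psi(\text{right of }e)\big)$$

over face heights $\Psi$ that agree with $\psi$ at the slots. Convexity gives

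$$g_e\big((z_1\wedge z_1')-(z_2\wedge z_2')\big)+g_e\big((z_1\vee z_1')-(z_2\vee z_2')\big)\le g_e(z_1-z_2)+g_e(z_1'-z_2').$$

Indeed, the two arguments on the left lie between those on the right and have the same sum. Apply this to optimal face heights for $\psi$ and $\psi'$, and sum over the arcs. □

The next lemma is the main step. It shows that a profile which passes all pairwise tests can be routed cheaply.

**Lemma 3.** Suppose $f\preceq_a\hat f$. Let $\psi$ be a profile satisfying (3) for a channel with sign $s$ and price $h$. With $\kappa_1=16(5\lambda+1)$,

$$f\big(s\,\partial\psi/(\kappa_1a)\big)\le h\psi_\mu/2.$$

*Proof.* Put $M=\psi_\mu$, and assume $M>0$. By (3), $M\le2\Lambda^2$. Define $\mathcal E(\phi)=f(s\,\partial\phi/(2a))$. This function is centered and is unchanged by adding a constant to $\phi$. By lemma 2,

$$\max\{\mathcal E(\phi\wedge\phi'),\ \mathcal E(\phi\vee\phi')\}\le\mathcal E(\phi)+\mathcal E(\phi').\tag{6}$$

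*Step 1: barriers.* We claim that for all $t\ge0$ and $F>0$, there is a profile $A_{t,F}$ with

$$A_{t,F}=0\text{ where }\psi\le t,\qquad A_{t,F}\ge F\text{ where }\psi\ge t+F,\qquad\mathcal E(A_{t,F})\le2hF.$$

If $M<t+F$, take $A_{t,F}=0$. Otherwise, let $p_1<\mu<p_2$ be the slots nearest to $\mu$ on each side with $\psi\le t$. Let $q_1\le\mu\le q_2$ be the outermost slots with $\psi\ge t+F$.

Fix $i,i'\in\{1,2\}$, and put $\rho=\rho_\chi(p_i,q_{i'})$. By (3), $\rho\ge F/2$. Definition 3 and $f\preceq_a\hat f$ give a profile $\phi$ with

$$\phi_{q_{i'}}-\phi_{p_i}\ge\rho\qquad\text{and}\qquad f(s\,\partial\phi/a)\le h\rho.$$

Put $\phi'=(F/\rho)\phi$. Since $F/(2\rho)\le1$, we have $\mathcal E(\phi')\le hF/2$. The profile $A^{ii'}=(\phi'-\phi'_{p_i})\vee0$ vanishes at $p_i$ and is at least $F$ at $q_{i'}$. By (6), $\mathcal E(A^{ii'})\le hF/2$. Set

$$A_{t,F}=(A^{11}\vee A^{12})\wedge(A^{21}\vee A^{22}).$$

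This profile vanishes at $p_1$ and $p_2$, and hence beyond them. It is at least $F$ at $q_1$ and $q_2$, and hence between them. The cost bound follows from (6).

*Step 2: assembly.* Halve $[0,M]$ recursively $5\lambda$ times, down to closed intervals of length $\eta=M/\Lambda^5$. For each interval $I=[t,t+\ell]$ of length $\ell=2^i\eta$ in this subdivision, we construct a height vector $W_I$ with three properties.

1. $W_I\le\psi+4\eta$ at every slot where $\psi\in I$.
2. $W_I\ge\min(\psi,t+4\ell)$ at every slot.
3. $\mathcal E(W_I/(2i+1))\le2h\ell$.

**Base case.** For $i=0$, take the constant vector $t+4\eta$.

**Inductive step.** Let $I',I''$ be the halves of $I$. Set

$$W'=W_{I'}\wedge W_{I''},\qquad W_I=W'+2A_{t+\ell,\ell}.$$

The barrier vanishes where $\psi\in I$, which gives property 1.

By induction, $W'\ge\min(\psi,t+2\ell)$. This gives property 2 where $\psi<t+2\ell$. At every other slot, $W'\ge t+2\ell$ and the barrier term adds at least $2\ell$.

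By (6) and induction, $\mathcal E(W'/(2i-1))\le2h\ell$. Property 3 follows by convexity from

$$\frac{W_I}{2i+1}=\frac{2i-1}{2i+1}\cdot\frac{W'}{2i-1}+\frac2{2i+1}\,A_{t+\ell,\ell}.$$

*Step 3: the remaining error.* The vector $W=W_{[0,M]}$ satisfies

$$\psi\le W\le\psi+4\eta\qquad\text{and}\qquad\mathcal E(W/(10\lambda+1))\le2hM.$$

Route the demand $s\,\partial(\psi-W)/(2a)$ on a spanning tree. Each arc carries at most $4k\eta\le4M/\Lambda^4\le1$. By regularity,

$$\mathcal E(\psi-W)\le4M/\Lambda^2\le hM.$$

Convexity now gives $\mathcal E(\psi/(10\lambda+2))\le2hM$. Dividing the argument by four more proves the lemma. □

**Proof of theorem 2.**

*Size.* Fix $\chi$, $p$ and $F\in\mathcal S$. Moving $q$ towards $\mu$ cannot decrease $\psi_q$ for any profile. The slots $q$ with $\rho_\chi(p,q)\ge F$ therefore form an interval, possibly empty, which takes $O(\lambda)$ bits to describe. The blocks have $O(k\lambda)$ slots in total, and there are $O(\lambda^2)$ choices of $(s,h,F)$. This gives $O(k\lambda^4)$ bits.

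*Proof that $\tilde f\le f$.* Let $y$ attain a finite value $f(\delta)$. Give each arc with $y_e\ne0$ the length $\ell_e=g_e(y_e)/|y_e|$. By convexity and definition 1,

$$g_e(z)\le\ell_e|z|\quad\text{if }z\text{ has the sign of }y_e\text{ and }|z|\le\max(|y_e|,1/\Lambda).\tag{7}$$

Decompose $y$ into cycles and simple paths between terminals, all following the signs of $y$. Discard the cycles. The paths route $\delta$, have lengths in $[1/\Lambda,\Lambda^2]$, and have total mass at most $\Lambda^2$. The sum of mass times length over the paths is at most $g(y)$.

Assign a path between terminals $i<i'$ to a channel as follows. Its block is the one whose split separates $i$ from $i'$. Its sign records the direction. Its price is the least $h\in\mathcal S$ that is at least its length. Say that the path *covers* slots $i,\dots,i'-1$.

Let $\psi^\chi_q$ be the mass of the paths of channel $\chi$ that cover $q$. These vectors are profiles, and they induce $\delta$ as in (2). Their objective is at most $g(y)$, because each path has length at least $h/2$.

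It remains to check (3). Let $F$ be the mass of the paths of $\chi$ that cover $q$ but not $p$. Then $\psi^\chi_q-\psi^\chi_p\le F$, and we may assume $F>0$.

- If $F\ge1/\Lambda$, scale these paths down to a total mass $F'\in\mathcal S$ with $F'>F/2$.
- If $F<1/\Lambda$, send $F'=1/\Lambda$ along one of them.

By (7), the resulting flow costs at most $h_\chi F'$. Its profile is $F'$ at $q$ and zero at $p$. Since $\hat f\le f$, we get $\rho_\chi(p,q)\ge F'\ge F/2$.

*Proof that $f\preceq_{\kappa a}\tilde f$.* Take profiles attaining a finite value $\tilde f(\delta)$. Sort the channels into $2\lambda(3\lambda+1)$ groups by depth, sign and price, allowing empty groups.

The profiles within a group have disjoint supports, so their sum is their maximum. Let $\delta'$ be the demand they induce. By lemmas 2 and 3, $f(\delta'/(\kappa_1a))$ is at most the group's contribution to (2), and so at most $\tilde f(\delta)$. The vector $\delta/(\kappa a)$ is the average of $\delta'/(\kappa_1a)$ over the groups. Convexity completes the proof. □

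### 8.2 The Decomposition

We first record a consequence of (P2).

**(P4)** If a port of $v$ lies between two ports of another vertex $v'$, then $v\ne v_0$ and all ports of $v$ lie between those two ports.

Indeed, $v$ is then a proper descendant of $v'$, so no port of $v'$ lies between two ports of $v$.

**Proof of lemma 1.**

*Children.* By (P1), the arcs joining two distinct segments are nested. Let the outermost be $\{p,q\}$ and the innermost $\{p',q'\}$, where $p\le p'<q'\le q$. By (P1), an arc with one end in $[p,p']\cup[q',q]$ has both ends there. This union is therefore a piece.

Intervals arising from different pairs of segments cannot contain each other's endpoints, so they are disjoint. Each remaining port is matched to a remaining port of the same segment. Its arc cannot enclose one of the intervals above, because each of them contains a port matched outside that segment. The maximal remaining intervals are therefore pieces too.

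There are $O(r^2)$ children. At level 0 all intervals have length one, so each piece is a single arc.

*Diameter.* By (P3), the nodes of one interval are joined by auxiliary arcs into a copy of a subtree of $T$. Its diameter is at most $2D$. The graph of the piece is thus connected, with diameter at most $4D+1$.

*Terminals.* Suppose that $v$ has ports inside and outside $J$. By (P2), an endpoint of $J$ belongs to $v$ or to a descendant of $v$. All terminals of $J$ therefore lie on two root paths, and there are at most $2(D+1)$ of them.

*Drawing.* Place the ports on a horizontal line. Draw the arcs above it, and draw each node $(v,J)$ as a star below $J$. By (P1) and (P4), this can be done without crossings. By (P4), no terminal is enclosed by another star. The terminals can therefore be pulled down, in order, to a common lower line. This is a drawing in a disc.

*Construction.* Each edge of the underlying graph carries at most four arcs of $G^+$, and each arc lies in one piece per level. All pieces of a level can thus communicate on their own graphs at once, with constant slowdown. A piece finds its children through $O(r^2)$ minima and maxima, in $O(D+r^2)$ steps. □

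### 8.3 The Partial Solver

**Proof of theorem 3.** Let $P$ be a piece of positive level. A node $(v,J')$ of a child is a *copy* of the node $(v,J)$ of $P$ with $J'\subseteq J$. Call a node of $P$ a *junction* if it has a copy that is a terminal. All copies of a junction are terminals, and every other node has exactly one copy. Every terminal of $P$ is a junction. At level $j$, the non-terminal junctions are exactly the vertices of $V_j\setminus V_{j-1}$.

Let $f_P$ be the boundary cost of $P$. The children partition the arcs, so

$$f_P(\delta)=\min\sum_{Q\text{ child of }P}f_Q(\delta^Q).\tag{8}$$

Here the entries of the vectors $\delta^Q$, summed over the copies of each junction, must give $\delta$ at the terminals of $P$ and zero at the other junctions.

*Upward pass.* At level 0, put $\hat f_P=f_P$. At higher levels, define $\hat f_P$ by (8) with each $f_Q$ replaced by $\tilde f_Q$. In both cases, let $\tilde f_P$ be the sketch of $\hat f_P$.

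The constraints in (8) are linear, so this formula preserves the relations $\le$ and $\preceq$. By theorem 2 and induction, a piece of level $i$ satisfies

$$\hat f_P\le f_P\preceq_{\kappa^i}\hat f_P,\qquad\tilde f_P\le f_P\preceq_{\kappa^{i+1}}\tilde f_P.$$

Put $a=\kappa^L$. For $i<L$, it follows that $\hat f_P\preceq_a\tilde f_P$ and $\tilde f_P\preceq_a\hat f_P$. Taking conjugates in the second relation, we obtain

$$\hat f_P(\delta/a)\le\tilde f_P(\delta)\qquad\text{and}\qquad\hat f_P^*(\beta/a)\le\tilde f_P^*(\beta).\tag{9}$$

At positive levels, linear programming duality also gives

$$\hat f_P^*(\beta)=\min\sum_{Q\text{ child of }P}\tilde f_Q^*(\beta^Q).\tag{10}$$

The minimum is over extensions of $\beta$ to all junctions, and $\beta^Q$ gives each copy the price of its junction. Duality applies because the zero demands are feasible and the sketches have bounded domains.

*Top programs.* Put $A=a^L$, so that $K=A^2$. Each piece of level $j$ minimizes $\sum_Q\tilde f_Q(\delta^Q)$ over its children. The entries must sum to $b/A$ at its non-terminal junctions, with no constraint at its terminals.

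These programs are feasible, by the hypothesis on $b$ and because $\tilde f_Q\le f_Q$. Let $\nu$ be the sum of their values. Duality gives prices $\beta^\circ$ on the junctions, zero at the terminals, such that

$$\nu=\sum_Q\tilde f_Q(\delta^Q)=\langle\beta^\circ,b\rangle/A-\sum_Q\tilde f_Q^*(\beta^Q).\tag{11}$$

Both sums run over all pieces of level $j-1$.

*Downward pass.* A piece $Q$ of positive level receives $(\delta^Q,\beta^Q)$. It gives its children demands that attain $\hat f_Q(\delta^Q/a)$, and prices that attain (10) at $\beta^Q/a$. A piece of level 0 reads $\delta^Q/a$ as a flow on its arc, and $\beta^Q/a$ as the prices of its ends. By (9), neither the sum of the primal terms nor the sum of the conjugate terms increases from one level to the next.

Every piece divides by the same number $a$. Hence flow is conserved on $V_{j-1}$, and all ports of a vertex receive the same price. After these $j$ divisions, divide the flow and the prices by $a^{L-j}$. This increases neither $g$ nor $g^*$, since both are centered.

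The result $(w,\beta)$ has $Bw=b/A^2$ on $V_j$. Its prices equal $\beta^\circ/A$ on $V_j\setminus V_{j-1}$ and vanish outside $V_j$. Moreover, $g(w)\le\nu$, and $g^*(B^\top\beta)$ is at most the last sum in (11). This proves (4).

*Communication.* Only the tables, the terminal lists and the entries of $b$ are transmitted. Each piece broadcasts $r^2D\lambda^{O(1)}$ bits, so all levels together take $Lr^2D\lambda^{O(1)}$ steps.

A vertex then knows these data for every piece of level at most $j$ that contains one of its arcs. It performs the downward pass for its own arcs locally, in exact arithmetic. All vertices use the same deterministic solver, so their results agree.

The linear programs have polynomial size. The received vectors enter them only as right-hand sides. By Cramer's rule, each level adds only polynomially many bits to the solutions. □

### 8.4 Convergence

**Proof of theorem 4.** We maintain that $Bx=d$, $\bar C(x)\le\Gamma_0$, $\bar H(\alpha)\ge0$ and $\alpha_{v_0}=0$, and that all entries are multiples of $\Lambda^{-7}$. These conditions hold initially.

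Each $\gamma_e$ is convex with minimum zero. By (1),

$$\gamma(z)=\bar C(z)+\langle\alpha,d-Bz\rangle-\bar H(\alpha).\tag{12}$$

In particular, $\gamma(x)=\Gamma\le\Gamma_0$. We show by induction that $\gamma(y)\le i\,\Gamma/(3\tau)$ after $i$ updates of $y$ in the loop. Initially $\gamma(y)=0$, and the loop makes at most $\tau$ updates.

*Step 1: the costs are regular.* Since $\bar c_e(x_e)\le\Gamma_0$, we have $|x_e|\le R-1$. Comparing $\gamma_e(x_e)\le\Gamma_0$ with $\gamma_e(x_e\pm1)\ge0$ gives $|t_e|\le nU+\Gamma_0$. Thus $\gamma_e$ is $N$-Lipschitz on its domain, which has length at most $N$.

We claim that $|y_e|\le R+1$. Suppose that $y_e>R+1$. The slope of $\gamma_e$ jumps by $2\Gamma_0+1$ at $R$, so either its right slope there exceeds $\Gamma_0$, or its left slope is below $-\Gamma_0$. The first case gives $\gamma_e(y_e)>\Gamma_0$, and the second gives $\gamma_e(x_e)>\Gamma_0$. Both are impossible. The case $y_e<-R-1$ is symmetric.

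Hence $g^\circ_e$ is centered and $N$-Lipschitz, with a domain between $[-1,1]$ and $[-N,N]$. Convexity shows that its regularization is regular, and that on this domain

$$g^\circ_e\le g_e\le g^\circ_e+N/\Lambda,\qquad g_e\le N^2.\tag{13}$$

These bounds also show that $x$, $y$, $\alpha$ and $b$ have entries of $O(\lambda)$ bits.

*Step 2: finished levels stay finished.* Put $\xi=d-By=B(x-y)$, so that $\|\xi\|_1\le2mN\le\Lambda$. On $V_j$, an update at level $j$ changes $\xi$ by $-b/K$, plus a rounding error of 1-norm at most $2m\Lambda^{-7}$. Also, $(1-1/K)^{7\lambda K}\le\Lambda^{-7}$.

Therefore, at any time after levels $1,\dots,j$ have been processed, the 1-norm of $\xi$ on $V_j$ is at most

$$L\Lambda^{-6}+2m\tau\Lambda^{-7}\le\Lambda^{-5}.\tag{14}$$

*Step 3: the call is valid and its prices are bounded.* Consider a call at level $j$. Take the flow along $T$ with net inflow $\xi$ on $V_{j-1}$ and zero at all other vertices except $v_0$. Subtract it from $x-y$ to obtain $w^0$.

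Then $Bw^0=b$ on $V_j$, and $|y_e+w^0_e|\le R$ by (14). Thus $w^0_e$ and $w^0_e\pm1$ lie in the domain of $g_e$, and theorem 3 applies.

Put $t'=B^\top\beta$. Since $\beta$ is supported on $V_j$, we have $\langle\beta,b\rangle=\langle t',w^0\rangle$. By (13),

$$g_e^*(t'_e)\ge t'_ew^0_e+|t'_e|-N^2.$$

Together with (4) and $g(w)\ge0$, this gives $\|t'\|_1\le mN^2\le\Lambda^2$. Since $\beta_{v_0}=0$, it follows that $\|\beta\|_\infty\le\Lambda^2$.

*Step 4: the flow is cheap or the prices improve.* Each $\gamma_e$ is nonnegative, so $\gamma(y+z)\ge g^\circ(z)$ for all $z$. Using (12), (13), (14) and (4),

$$\begin{aligned}
\bar H(\alpha+\beta)-\bar H(\alpha)&=\min_z\big(\gamma(y+z)+\langle\beta,\xi-Bz\rangle\big)\\
&\ge\langle\beta,\xi\rangle-g^*(B^\top\beta)-mN/\Lambda\\
&\ge g(w)-\Lambda^{-3}-mN/\Lambda.
\end{aligned}$$

Every $z$ in the domain of $\bar C$ has $\|d-Bz\|_1\le2mN$. Rounding $\beta$ therefore changes $\bar H$ by at most $2mN\Lambda^{-7}$. Rounding $w$ towards zero does not increase $g$. By (5),

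$$g^\circ(\bar w)\le\bar H(\alpha+\bar\beta)-\bar H(\alpha)+\frac1{50\tau}.$$

If the test in algorithm 2 succeeds, the gap falls by at least $\Gamma/(4\tau)$. If it fails, then $\Gamma\ge1$ gives

$$\gamma(y+\bar w)-\gamma(y)\le g^\circ(\bar w)\le\frac{\Gamma}{4\tau}+\frac1{50\tau}\le\frac{\Gamma}{3\tau}.$$

This completes the induction.

*Step 5: the end of the phase.* Suppose that no test succeeds. By (14), the final correction puts at most $\Lambda^{-5}$ on each arc. The returned flow meets the demands exactly. By (12), its gap is at most $\Gamma/3+mN\Lambda^{-5}\le\Gamma/2$.

In either outcome, $\bar C$ does not increase and $\bar H$ does not decrease, so the invariants persist. □

### 8.5 Exactness

**Proof of theorem 1.** By theorem 4, the gap falls below 1 after $O(\tau\log\Gamma_0)$ phases. Each phase makes at most $\tau$ calls to algorithm 1 and computes $O(\tau)$ global sums of $O(\lambda)$-bit numbers. The number of steps is

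$$\tau^2Lr^2D\lambda^{O(1)}=D\,n^{2/L}(\log nU)^{O(L^2)}.$$

*Rounding.* For a port $p$ of an arc $e$, put $o_p=x_e$ at the head and $o_p=-x_e$ at the tail. Compute the prefix sums $S_p=o_1+\dots+o_p$, with $S_0=0$. For $\theta\in[0,1)$, define

$$o^\theta_p=\lfloor S_p+\theta\rfloor-\lfloor S_{p-1}+\theta\rfloor,\qquad\alpha^\theta_v=\lfloor\alpha_v+\theta\rfloor.$$

If an arc has ports $p<q$, then (P1) gives $S_{q-1}=S_p$ and $S_q=S_{p-1}$. Hence $o^\theta_q=-o^\theta_p$, and $o^\theta$ defines an integer flow $x^\theta$.

Rounding preserves the sum of $o$ over any interval on which that sum is an integer. The net inflow at $v$ is the sum from its first port to its last, minus the sums strictly between its consecutive ports. By (P2) and (P4), each of these intervals consists of all ports of some set of vertices. Its sum is therefore a sum of demands, which is an integer. Thus $Bx^\theta=d$.

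For uniform $\theta$, the difference $\lfloor z+\theta\rfloor-\lfloor z'+\theta\rfloor$ is the floor or ceiling of $z-z'$, and it has mean $z-z'$. Both $\bar c_e$ and $\bar c_e^*$ are linear between consecutive integers and integer-valued at integers of their domains. The gap of $(x^\theta,\alpha^\theta)$ is therefore a nonnegative integer whose mean is less than 1.

It suffices to draw $\theta$ from the multiples of $\Lambda^{-7}$. Fix its $7\lambda$ bits one at a time, without increasing the conditional mean of the gap. Each choice needs a constant number of global sums. The result is an integer pair $(x,\alpha)$ with $\bar C(x)=\bar H(\alpha)$.

*Removing the penalties.* Suppose that the original problem has a feasible flow $x'$, and that $x_e\notin[0,u_e]$ for some arc $e$ of $G^+$. The circulation $x'-x$ contains a simple cycle through $e$ on which every arc moves towards $x'$.

A small push along this cycle lowers the cost of $e$ at rate at least $nU$. It raises the cost of each of the at most $n-1$ other arcs at rate at most $U$. This contradicts the optimality of $x$. Any capacity violation therefore certifies infeasibility.

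If there is no violation, then $x$ vanishes on the auxiliary arcs and is feasible in $G$. Put $t=B^\top\alpha$. The gap is zero, so $x_e$ minimizes $\bar c_e(z)-t_ez$. It also minimizes $c_e(z)-t_ez$, because $c_e$ and $\bar c_e$ differ by a constant on $[0,u_e]$. By (1), $C(x)=H(\alpha)$. □

**Proof of corollary 1.** Define $\hat c$ on $[0,Z+\sigma]$ by $\hat c(0)=0$, with slope $\sigma\lfloor c'(i\sigma)/\sigma\rfloor$ on $[i\sigma,(i+1)\sigma]$. The derivative $c'$ is nonnegative and nondecreasing. A telescoping sum therefore gives

$$0\le c-\hat c\le\sigma c'(Z+1)+\sigma(Z+1)\le\sigma Y\quad\text{on }[0,Z+\sigma].$$

With flows and prices measured in units of $\sigma$, this instance satisfies assumption 2. It is feasible by strong connectivity. Let $(x,\alpha)$ be the pair given by theorem 1, and put $t=B^\top\alpha$.

Since $\hat c$ is nondecreasing, some optimal flow is acyclic and so carries at most $Z$ on each arc. That flow also has zero gap with $\alpha$, which forces $t_e\le c'(Z)$. Hence $\sup_{z\ge0}(t_ez-c(z))$ is attained in $[0,Z]$ and is at most $\hat c^*(t_e)$.

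Replacing $\hat c$ by $c$ thus does not lower the dual value of $\alpha$, and it raises the cost of $x$ by at most $\sigma|E|Y$. □
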